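# Resource-Limited Treatment Without Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract**

When only a fixed proportion of a population can be treated, the best treatment rule may require a lottery within a covariate stratum. Without lotteries the problem becomes a 0–1 knapsack problem, which has been set aside for computational reasons. We show that it is also statistically harder. Suppose that the treatment effect function is known or follows a linear model, that the covariate distribution is arbitrary, and that errors are averaged over budgets. The optimal stochastic value can then be estimated at essentially the root-$n$ rate. In contrast, the minimax rate for the optimal deterministic value is $(n\log n)^{-1/3}$, and the minimax regret of a deterministic rule is of order $n^{-1/3}$. Under a margin condition with exponent $\alpha\in[0,1)$, the exponent $1/3$ becomes $(1+\alpha)/(3+\alpha)$ in both results. We give estimators which attain these rates.

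## 1 Introduction

Consider a program that can treat at most a proportion $\kappa$ of a population and must choose whom to treat from a covariate summary $V$. Luedtke and van der Laan (2015) define two optimal resource-constrained (R-C) values for such a program. One maximizes the mean outcome over deterministic rules. The other allows stochastic rules, which may hold a lottery among people who share a value of $V$. For discrete $V$ these are a 0–1 knapsack problem and a fractional knapsack problem. Those authors note that the first is NP-hard, and construct an efficient root-$n$ estimator for the second.

Lotteries are not always available. A program may have to publish eligibility criteria, or enroll whole districts at once. We ask whether giving up lotteries has a statistical cost, one that unlimited computation would not remove.

Earlier work mostly avoids this issue. Bhattacharya and Dupas (2012) study threshold rules, Kitagawa and Tetenov (2018) enforce capacity by random rationing, and Qiu et al. (2022) allow stochastic rules. Cerulli (2026) shows that the fractional relaxation loses little when the knapsack items are individual units. Kalan and Kpotufe (2024) obtain distribution-free rates for the related Neyman–Pearson problem over a fixed VC class. The closest work is Sun (2021), who shows that deterministic rules cannot be both uniformly feasible and uniformly optimal at a fixed budget when costs are estimated. That obstruction comes from a discontinuity at the chosen budget, and it does not determine what is possible at typical budgets. In computer science, Ito et al. (2012) approximate a knapsack optimum by sampling items, but a sampled item reveals its weight. Here the weights are stratum probabilities, which are seen only through frequencies.

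We determine the minimax rates, averaged over budgets, for both the optimal deterministic value and the optimal deterministic rule. To see where a cube root comes from, take $k$ strata of similar size and similar treatment effect. Treating whole strata changes the value by about $1/k$. The exact change depends on which unions of strata fit in the budget, and the empirical probabilities of these unions have maximal error about $\sqrt{k/n}$. The two quantities balance at $k=n^{1/3}$.

The value turns out to be easier than the rule by a logarithmic factor. Such gains are known for nonsmooth functionals, and we borrow Fourier approximation and moment matching from that literature (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016). Our lower bound for the value embeds a tolerant uniformity testing problem (Valiant and Valiant, 2011; Canonne et al., 2022) in a knapsack problem. Our estimator is related to the sorted-distribution estimator of Han et al. (2018). Their guarantee improves on empirical frequencies only beyond roughly $n^{1/3}$ categories, and our problem lies at this boundary. We therefore estimate only certain partial sums of sorted probabilities, and show that they determine the knapsack value to the required accuracy.

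Section 2 sets up the problem and Section 3 constructs the estimators. Section 4 gives lower bounds, Section 5 gives matching upper bounds, and Section 6 discusses what remains open. The appendix contains the proofs.

## 2 Optimal deterministic R-C rule and value

The data are $n$ i.i.d. copies of $(W,A,Y)\sim P_0$, with Euclidean covariates $W$, binary treatment $A$, and outcome $Y\in[0,1]$. Rules depend on a Euclidean summary $V$ of $W$. After a one-to-one Borel relabeling we may take $V\in[0,1]$. Our estimators use the order on $[0,1]$ only to break ties.

For a distribution $P$, let $\mu_P$ be the law of $V$, and let
$$b_P(v)\triangleq E_P\big[E_P(Y\mid A=1,W)-E_P(Y\mid A=0,W)\,\big|\,V=v\big]$$
be the blip function. A subscript $0$ refers to $P_0$. The law $\mu_0$ may be discrete, continuous, or mixed, and its support is unknown.

For a measure $\nu$, write $\nu[f;S]\triangleq\int_Sf\,d\nu$. We identify a deterministic rule with the Borel set $S$ that it treats. Its *cost* is $\mu_P(S)$, and its *gain* over treating nobody is $\mu_P[b_P;S]$. For $\kappa\ge0$, define
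$$G_P(\kappa)\triangleq\sup\{\mu_P[b_P;S]:\mu_P(S)\le\kappa\}.\tag{1}$$
Define $F_P(\kappa)$ in the same way, with the indicator of $S$ replaced by any function into $[0,1]$. The deterministic and stochastic R-C values equal $G_P(\kappa)$ and $F_P(\kappa)$ plus the mean outcome under no treatment. That common term is root-$n$ estimable in a randomized trial, so we work with the gains.

At a fixed budget, $G_P(\kappa)$ is discontinuous in $P$. For example, take $b_P\equiv1$, $0<\kappa<1/2$, and two strata with probabilities $\kappa+t$ and $1-\kappa-t$. Then $G_P(\kappa)$ is $\kappa$ at $t=0$ and is $0$ for small $t>0$. We therefore judge an estimator $\hat G$ by
$$\|\hat G-G_P\|_1\triangleq\int_0^1|\hat G(\kappa)-G_P(\kappa)|\,d\kappa .$$
We judge a family of estimated rules $\hat S=(\hat S_\kappa)$ by its regret plus its overspending:
$$\mathcal R_P(\hat S)\triangleq\int_0^1\Big\{\big(G_P(\kappa)-\mu_P[b_P;\hat S_\kappa]\big)_++\big(\mu_P(\hat S_\kappa)-\kappa\big)_+\Big\}\,d\kappa.\tag{2}$$

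We index the difficulty of the problem by the following condition, in which $\alpha\in[0,1]$, $M\ge5$, and $0^0=1$.

**C1)** For every interval $I$ there is a point $v_I$ such that $Pr_0(b_0(V)\in I,\ V\ne v_I)\le M|I|^\alpha$.

Every distribution satisfies C1) with $\alpha=0$. Throughout,
$$\gamma\triangleq\frac{1+\alpha}{3+\alpha}.$$

Split the sample into three equal parts, assuming for simplicity that $3$ divides $n$. Let $b_n:[0,1]\to[-1,1]$ be any estimate of $b_0$ from the first part, and put $\delta_n\triangleq E\int|b_n-b_0|\,d\mu_0$. Let $\mu_n$ and $\mu_n'$ be the empirical laws of $V$ in the second and third parts. The *threshold sets* are
$$T_{\tau,s}\triangleq\{v:b_n(v)>\tau\}\cup\{v:b_n(v)=\tau,\ v>s\},\qquad\tau,s\in[-1,1].$$

We write $\lesssim$ for inequality up to a constant. Bounds are asserted for all large $n$. Constants, and the meaning of "large", depend only on $\alpha$, $M$, and the tuning parameter $\beta$ introduced below.

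The following standard fact is our benchmark.

**Proposition 1.** *Let $F_n$ be the optimal stochastic gain computed from $(\mu_n,b_n)$. For every $P_0$,*
$$E\sup_\kappa|F_n(\kappa)-F_0(\kappa)|\lesssim n^{-1/2}+\delta_n.$$
*The expected regret and overspending of the plug-in stochastic threshold rule obey the same bound.*

## 3 Estimating the optimal deterministic R-C value and rule

Let $\tilde p_v$ be the relative frequency of $v$ in the first part of the sample, and let $\mathbb D_n$ be the set of powers of two in $[n^{-1/2},1]$. Define
$$\mathcal V_m\triangleq\{v:m/2<\tilde p_v\le m\}\quad(m\in\mathbb D_n),\qquad\mathcal V_0\triangleq[0,1]\setminus\bigcup_{m\in\mathbb D_n}\mathcal V_m .$$
Note that $|\mathcal V_m|\le2/m$. All optimizers below are chosen measurably.

To estimate the value, fix $\beta\in(0,1/32]$ and set
$$J\triangleq\lceil n^\beta\rceil,\qquad\lambda\triangleq n/6,\qquad s_m\triangleq\sqrt{m/n}\,\log n,\qquad h_m\triangleq\sqrt{m/(\beta\lambda\log n)} .$$

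1. Divide $(m/2,m]$ into $J$ equal intervals. Divide $\mathcal V_m$ into *bins* according to the interval containing $\tilde p_v$.

2. Draw $N\sim\mathrm{Poisson}(\lambda)$. If $N>n/3$, return $\hat G\equiv0$. Otherwise let $N_v$ count the occurrences of $v$ among the first $N$ observations of the second part.

3. For each bin $B\subset\mathcal V_m$, choose $(q_v)_{v\in B}$, subject to $q_v\ge0$ and $|q_v-\tilde p_v|\le s_m$, to minimize
$$D_B(q)\triangleq\max_T\Big|\sum_{v\in B\cap T}\Big(\frac{N_v}\lambda-q_v\Big)\Big|+\int_{1/n}^{1/h_m}\max_T\Big|\sum_{v\in B\cap T}\Big\{\Big(1+\frac{\mathrm iu}\lambda\Big)^{N_v}-e^{\mathrm iuq_v}\Big\}\Big|\frac{du}{u^2}.$$
The maxima are over threshold sets.

4. Let $\hat\mu$ equal $\mu_n$ on $\mathcal V_0$ and give mass $q_v$ to every other point $v$. Return
$$\hat G(\kappa)\triangleq\min\big\{1,\ \sup\{\hat\mu[b_n;S]:\hat\mu(S)\le\kappa\}\big\}.$$

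To estimate the rule, we use the fact that good knapsack solutions depart from the greedy solution mainly near its threshold. This is the idea behind the *core* of Balas and Zemel (1980). Call $S\subset\mathcal V_m$ *nearly sorted* if there is a threshold set $T=T_{\tau,s}$, with $\tau\in\{0,1\}\cup b_n(\mathcal V_m)$, such that
$$R\triangleq S\,\triangle\,(T\cap\mathcal V_m)\quad\text{satisfies}\quad\sum_{v\in R}|b_n(v)-\tau|\le8.\tag{3}$$
For $m_0\in\mathbb D_n$, let $\mathcal S_{m_0}$ consist of the sets that agree with a threshold set on $\mathcal V_0\cup\bigcup_{m\le m_0}\mathcal V_m$ and are nearly sorted on each $\mathcal V_m$ with $m>m_0$.

1. For each $m_0\in\mathbb D_n$ and $j=0,\dots,n/3$, choose a *candidate* maximizing $\mu_n[b_n;S]$ over $S\in\mathcal S_{m_0}$ with $\mu_n(S)\le3j/n$.

2. Put $t_n\triangleq5\sqrt{\log n/n}$. Let $\hat S_\kappa$ maximize $\mu_n'[b_n;S]$ over the empty set and the candidates with $\mu_n'(S)\le\kappa-t_n$.

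For $\alpha<1$ and a sufficiently accurate $b_n$, the next two sections show that:

- $\hat G$ has risk of order $(n\log n)^{-\gamma}$;
- $\hat S$ has risk of order $n^{-\gamma}$, and with high probability respects every budget;
- neither rate can be improved, even if $b_0$ is known.

## 4 Lower bounds for the optimal deterministic R-C value and rule

For a law $\mu$ on $[0,1]$, let $P_\mu$ be the distribution with
$$W=V\sim\mu,\qquad A\mid V\sim\mathrm{Bernoulli}(1/2),\qquad Y\mid A,V\sim\mathrm{Bernoulli}(AV).$$
Its blip function is $b(v)=v$, and only $\mu$ is unknown. Write $G_\mu$ for $G_{P_\mu}$. Let $\mathcal P_\alpha$ contain the $P_\mu$ that satisfy C1) and have finitely supported $\mu$. The estimators in this section are arbitrary and may use auxiliary randomness.

**Theorem 2.** *For $\alpha\in[0,1)$ there is a $c>0$ such that*
$$\inf_{\hat G}\sup_{P\in\mathcal P_\alpha}Pr_P\big(\|\hat G-G_P\|_1\ge c(n\log n)^{-\gamma}\big)\ge1/3 .$$

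**Theorem 3.** *For $\alpha\in[0,1)$,*
$$\inf_{\hat S}\sup_{P\in\mathcal P_\alpha}E_P\mathcal R_P(\hat S)\gtrsim n^{-\gamma}.$$

Rare or unseen strata play no part in these bounds. For $\alpha=0$, the proof of Theorem 2 uses about $(n\log n)^{1/3}$ nearly equiprobable strata, each observed many times.

The asymptotic theory of Luedtke and van der Laan holds $P_0$ fixed, whereas the hard distributions above change with $n$. The slow rate persists at fixed distributions, and indeed at most of them in the sense of Baire category.

**Theorem 4.** *Equip the discrete laws on $[0,1]$ with the total variation metric. For any estimators $\hat G_n$ and any positive $a_n=o((n\log n)^{-1/3})$, the set of $\mu$ such that $\|\hat G_n-G_\mu\|_1=O_{P_\mu}(a_n)$ is meager. In particular, its complement is dense.*

## 5 Results about the proposed estimators

### 5.1 Rates of convergence

In this subsection $\hat G$ and $\hat S$ are the estimators of Section 3.

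**Theorem 5.** *Suppose C1) holds with $\alpha<1$, and let $\beta\le(1-\alpha)/32$. There is a random variable $\rho_n$ with $E\rho_n\lesssim(n\log n)^{-\gamma}+\delta_n$ such that, for all $\kappa\ge0$,*
$$\hat G(\kappa)\le G_0(\kappa+\rho_n)+\rho_n,\qquad G_0(\kappa)\le\hat G(\kappa+\rho_n)+\rho_n.\tag{4}$$
*Consequently $E\|\hat G-G_0\|_1\lesssim(n\log n)^{-\gamma}+\delta_n$.*

Thus the estimator is accurate at every budget once a small shift of the budget is allowed. Only an upper bound on $\alpha$ is needed to choose $\beta$.

**Theorem 6.** *For every $P_0$, with probability at least $1-1/n$ we have $\mu_0(\hat S_\kappa)\le\kappa$ for all $\kappa$. Under C1),*
$$E\mathcal R_{P_0}(\hat S)\lesssim\delta_n+\begin{cases}n^{-\gamma},&\alpha<1,\\ n^{-1/2}\log n,&\alpha=1.\end{cases}$$

The upper and lower bounds match under the following condition on a model $\mathcal P$.

**C2)** There is an estimator $b_n$ with $\delta_n=O((n\log n)^{-\gamma})$ uniformly over $\mathcal P$.

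**Corollary 7.** *Let $\alpha\in[0,1)$, and let $\mathcal P\supset\mathcal P_\alpha$ be a model on which C1) and C2) hold. With infima taken over all estimators,*
$$\inf_{\hat G}\sup_{P\in\mathcal P}E_P\|\hat G-G_P\|_1\asymp(n\log n)^{-\frac{1+\alpha}{3+\alpha}},\qquad\inf_{\hat S}\sup_{P\in\mathcal P}E_P\mathcal R_P(\hat S)\asymp n^{-\frac{1+\alpha}{3+\alpha}}.$$

This follows directly from Theorems 2, 3, 5, and 6. By Proposition 1, applied with $b_n=b_0$ for the lower bound, the first rate is also minimax for $F_P-G_P$, the benefit of permitting lotteries.

### 5.2 Discussion of conditions

**Condition C1).** For atomless $V$ this is a margin condition of the type used by Audibert and Tsybakov (2007) and by Luedtke and van der Laan (2015, eq. 5). We impose it at every threshold because we consider every budget. Exempting one point makes the condition meaningful for discrete $V$. For instance, it holds with $\alpha=1$ when $V$ is uniform on $\{1/k,2/k,\dots,1\}$ and $b_0(v)=v$, whatever the value of $k$.

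**Condition C2).** Consider a trial whose treatment probabilities are known and bounded away from $0$ and $1$. Suppose $b_0$ lies in a known linear space of fixed dimension. Truncated least squares regression of the inverse-probability-weighted outcome contrast gives $\delta_n=O(\sqrt{\log n/n})$ uniformly over covariate laws (Györfi et al., 2002, Theorem 11.3). Hence C2) holds for every $\alpha<1$. In particular, Corollary 7 applies to a balanced trial with a scalar covariate and a linear blip function.

## 6 Discussion and future work

Forbidding lotteries changes the statistical nature of the R-C problem. For stochastic rules, uncertainty about the covariate distribution contributes a root-$n$ error. For deterministic rules, it alone can force a cube-root error.

Our results also limit the usual strategy of estimating an optimal value by evaluating an estimated rule. Suppose a deterministic rule overspends with probability at most $1/n$. By Theorem 3, its true gain falls short of $G_0$ by order $n^{-\gamma}$ in the worst case. Even exact knowledge of that gain would therefore miss the rate of Theorem 5.

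We have not determined the exact rates at $\alpha=1$, where the logarithm in Theorem 6 may be unnecessary. We also make no claim about the running time of our estimators, and we have not constructed confidence sets for $G_0$.

## Appendix: Proofs

### Proofs for Section 2

We begin with facts used throughout. For a signed measure $\nu$, let $\|\nu\|_{\mathcal T}\triangleq\sup_T|\nu(T)|$, the supremum being over threshold sets. These sets are nested, and $b_n=-1+\int_{-1}^1 1\{b_n>t\}\,dt$. Each singleton is a decreasing limit of differences of threshold sets. Hence
$$|\nu[b_n;T]|\le3\|\nu\|_{\mathcal T},\qquad|\nu(\{v\})|\le2\|\nu\|_{\mathcal T}.\tag{A.1}$$
A nested class has VC dimension at most one. Thus, conditionally on the first part of the sample, every Borel set $H$ determined by that part satisfies
$$E\big\|(\mu_n-\mu_0)|_H\big\|_{\mathcal T}\lesssim n^{-1/2}\tag{A.2}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

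**Lemma A.1.** *Let $G,G':[0,\infty)\to[0,1]$ be nondecreasing. If $G(\kappa)\le G'(\kappa+\rho)+\rho$ and $G'(\kappa)\le G(\kappa+\rho)+\rho$ for all $\kappa$, then $\|G-G'\|_1\le3\rho$.*

*Proof.* We have
$$|G(\kappa)-G'(\kappa)|\le\rho+\{G(\kappa+\rho)-G(\kappa)\}+\{G'(\kappa+\rho)-G'(\kappa)\}.$$
Each term in braces has integral at most $\rho$ over $[0,1]$. □

*Proof of Proposition 1.* Let $F'$ be the optimal stochastic gain for $(\mu_0,b_n)$, and let $\Delta=\|\mu_n-\mu_0\|_{\mathcal T}$. Both $F'$ and $F_n$ are 1-Lipschitz, and both are attained by convex combinations of indicators of threshold sets (Dantzig, 1957). Changing between $\mu_n$ and $\mu_0$ alters the cost of such a rule by at most $\Delta$ and its gain by at most $3\Delta$. Thus $\sup|F_n-F'|\le4\Delta$. The plug-in rule overspends by at most $\Delta$ and has regret at most $7\Delta$ under $(\mu_0,b_n)$. Replacing $b_n$ by $b_0$ changes every gain by at most $\int|b_n-b_0|\,d\mu_0$. Now apply (A.2). □

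### Proofs for Section 4

Fix $\alpha<1$. For a large integer $k$, set
$$\sigma=\frac1{100k},\qquad L=\lceil\sigma^{-\alpha}\rceil,\qquad m=\frac1{2kL},\qquad r=\lceil6\log k\rceil .$$
As $k\to\infty$ we have $m\asymp k^{-1-\alpha}$, $rL=o(k)$, and $\sigma^2=o(m)$.

For $\ell=1,\dots,L$, let $\tau_\ell=1-(\ell-1)/(2L)$. Let the *block* $\Gamma_\ell$ consist of $2k$ points of $[\tau_\ell-\sigma,\tau_\ell]$ with spacing $\sigma/(2k)$. There is room to translate these points, so they can be chosen to avoid any given finite set. Divide each block into $k$ ordered pairs.

Given $z\in\mathbb R^{kL}$, assign $\zeta_v=z_i$ and $\zeta_v=-z_i$ to the two points of pair $i$, and put
$$\mu_z(\{v\})=m(1+\sigma\zeta_v).$$
Let $\Lambda_{\ell j}(z)$ be the sum of the $j$ largest $|z_i|$ among the pairs in block $\ell$. Call $z$ *admissible* if $|z_i|\le7r$ for all $i$ and $\Lambda_{\ell k}(z)\le2k$ for all $\ell$. For admissible $z$, all point masses lie in $[m/2,2m]$ and each block has mass $1/L$. Write $G_z=G_{\mu_z}$.

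These laws satisfy C1). An interval of length $t\le\sigma$ meets at most one block. After one point is removed, its mass is at most
$$2m\cdot\frac{2kt}{\sigma}\le2\sigma^{\alpha-1}t\le2t^\alpha.$$
An interval of length $t\in(\sigma,1]$ meets at most $1+4Lt$ blocks, so its mass is at most $1/L+4t\le5t^\alpha$. Longer intervals need no argument.

Let $\Gamma_{<\ell}$ be the union of the first $\ell-1$ blocks. For $1\le j\le k$, define
$$\kappa_{\ell j}=m(|\Gamma_{<\ell}|+j),\qquad g_{\ell j}=m\sum_{v\in\Gamma_{<\ell}}v+mj\tau_\ell,\qquad X_\ell(S)=\sum_{v\in S\cap\Gamma_\ell}\zeta_v .$$
The next lemma locates the budget at which $G_z$ rises to about $g_{\ell j}$.

**Lemma A.2.** *For large $k$, the following hold for all admissible $z$ and all $\ell,j$.*

*(i) Some set has cost $\kappa_{\ell j}-m\sigma\Lambda_{\ell j}(z)$ and gain at least $g_{\ell j}-m/16$.*

*(ii) If $S$ has cost at most $\kappa_{\ell j}$ and gain at least $g_{\ell j}-m/8$, then*
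$$\mu_z(S)\ge\kappa_{\ell j}+m\sigma\{X_\ell(S)-14rL\}.$$

*Proof.* The cost of $\Gamma_{<\ell}$ is $m|\Gamma_{<\ell}|$. Paired points are within $\sigma$ of each other, so its gain differs from $m\sum_{\Gamma_{<\ell}}v$ by at most $m\sigma^2\sum_i|z_i|\le\sigma^2$.

For (i), add the $j$ lightest points of $\Gamma_\ell$ to $\Gamma_{<\ell}$. The cost is as stated. The added gain is at least
$$(\tau_\ell-\sigma)(mj-m\sigma\Lambda_{\ell j})\ge mj\tau_\ell-3m\sigma k.$$
Finally, $3m\sigma k+\sigma^2\le m/16$.

For (ii), let $R=(S\triangle\Gamma_{<\ell})\setminus\Gamma_\ell$. On the support of $\mu_z$, the function $b-\tau_\ell$ is positive exactly on $\Gamma_{<\ell}$. Therefore
$$\mu_z[b-\tau_\ell;S]\le g_{\ell j}-\tau_\ell\kappa_{\ell j}+\sigma^2-\mu_z[|b-\tau_\ell|;R].$$
The assumed lower bound on the gain gives
$$\tau_\ell\{\kappa_{\ell j}-\mu_z(S)\}+\mu_z[|b-\tau_\ell|;R]\le m/8+\sigma^2\le m/4 .$$
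Both terms on the left are nonnegative. Since $\tau_\ell>1/2$, we get $|\kappa_{\ell j}-\mu_z(S)|\le m/2$. Every point of $R$ has mass at least $m/2$ and is at distance at least $1/(4L)$ from $\tau_\ell$, so $|R|\le2L$. Hence
$$\mu_z(S)=m|S|+m\sigma\{X_\ell(S)+\omega\},\qquad|\omega|\le14rL.$$
Because $|X_\ell(S)|\le2k$, the second term has absolute value at most $3m/100$. Thus $m|S|$ and $\kappa_{\ell j}$ are multiples of $m$ at distance less than $m$, and they are equal. □

The next construction uses the duality and reweighting devices of Wu and Yang (2016).

**Lemma A.3.** *There are symmetric variables $Z_0,Z_1$ in $[-7r,7r]$ with unit variance and the same first $r$ moments, such that $E|Z_1|-E|Z_0|\ge1/4$.*

*Proof.* Suppose a polynomial $\pi$ of degree at most $r$ were within $1/8$ of $x^{-1/2}$ on $[1,49r^2]$. Then $\pi(1)-\pi(4)\ge1/4$, so $|\pi'|\ge1/12$ somewhere. This contradicts Markov's polynomial inequality, which gives
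$$|\pi'|\le\frac{2r^2(9/8)}{49r^2-1}<\frac1{12}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation one that annihilates these polynomials and integrates $x^{-1/2}$ to at least $1/8$. Its positive and negative parts, doubled, are the laws of variables $U_1,U_0\in[1,49r^2]$. These have the same first $r$ moments, and $EU_1^{-1/2}-EU_0^{-1/2}\ge1/4$.

Given $U_u$, let $Z_u$ equal each of $\pm\sqrt{U_u}$ with probability $1/(2U_u)$, and zero otherwise. Then $EZ_u^{2d}=EU_u^{d-1}$ for $d\ge1$, and $E|Z_u|=EU_u^{-1/2}$. □

*Proof of Theorem 2.* Take $k=\lceil C(n\log n)^{1/(3+\alpha)}\rceil$, with $C$ large enough that
$$98\,nmr\sigma^2\le e^{-2}.\tag{A.3}$$
Then $m\asymp(n\log n)^{-\gamma}$.

Under prior $u\in\{0,1\}$, let the $z_i$ be independent copies of $Z_u$. Put $\chi_u=E|Z_u|\le1$. Call $z\in[-7r,7r]^{kL}$ *$u$-typical* if $|\Lambda_{\ell k}(z)/k-\chi_u|\le1/32$ for every $\ell$. Typical vectors are admissible. By Chebyshev's inequality, prior $u$ gives the $u$-typical vectors probability $1-O(L/k)=1-o(1)$.

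**Step 1: Typical curves are separated.** Let $z$ be 0-typical and $z'$ be 1-typical. Take $15k/16\le j\le k$ and a budget $\kappa$ with
$$\chi_0+\frac2{32}\le\frac{\kappa_{\ell j}-\kappa}{m\sigma k}\le\chi_0+\frac5{32}.\tag{A.4}$$
We have
$$\Lambda_{\ell j}(z')\ge\tfrac{15}{16}\Lambda_{\ell k}(z')\ge k(\chi_1-\tfrac3{32})\ge k(\chi_0+\tfrac5{32}).$$
Lemma A.2(i) gives $G_{z'}(\kappa)\ge g_{\ell j}-m/16$.

Under $z$, every set has $X_\ell(S)\ge-k(\chi_0+1/32)$. Since $14rL<k/32$, Lemma A.2(ii) gives $G_z(\kappa)\le g_{\ell j}-m/8$.

There are at least $kL/16$ intervals (A.4). They are disjoint subsets of $[0,1]$, each of length $3m/3200$. Their total length is bounded below, so $\|G_{z'}-G_z\|_1\ge c_1m$ for an absolute constant $c_1>0$.

**Step 2: The mixtures are indistinguishable.** The law of $(A,Y)$ given $V$ is fixed, so it suffices to consider $V$. Each observation consists of a uniform pair index $i$ and a sign $\varepsilon$ with conditional probability $(1+\varepsilon\sigma z_i)/2$. Condition on the pair indices, and let $n_i$ be the number equal to $i$.

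Under prior $u$, the sign vectors of different pairs are independent. That of pair $i$ has density $E\prod_{t\le n_i}(1+\varepsilon_t\sigma Z_u)$ with respect to the uniform law. Products of distinct signs are orthonormal, so the squared $L^2$ distance between the two densities is
$$\sum_{d>r}\binom{n_i}d\sigma^{2d}(EZ_1^d-EZ_0^d)^2\le4\sum_{d>r}\binom{n_i}d(7r\sigma)^{2d}.$$
Now use $E\binom{n_i}d\le(2nm)^d/d!$, sum over pairs, and apply Jensen's inequality. The total variation distance between the two mixtures is at most
$$kL\Big\{\sum_{d>r}\frac{(98nmr^2\sigma^2)^d}{d!}\Big\}^{1/2}\le kL\,e^{-r/2}=o(1),$$
by (A.3) and $d!\ge(d/e)^d$.

**Step 3: Reduction to testing.** Given $\hat G$, select prior 0 if $\|\hat G-G_z\|_1<c_1m/2$ for some 0-typical $z$, and prior 1 otherwise. By Step 1, an error at a typical vector implies a loss of at least $c_1m/2$. By Step 2, the two error probabilities sum to at least $1-o(1)$. Some typical vector therefore incurs this loss with probability at least $1/2-o(1)$. □

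*Proof of Theorem 3.* Take $k=\lceil Cn^{1/(3+\alpha)}\rceil$, with $C$ large enough that $x\triangleq2nm\sigma^2\le10^{-4}$. Then $m\asymp n^{-\gamma}$. Let the $z_i$ be independent uniform signs, so that $z$ is admissible and $\Lambda_{\ell j}=j$.

Fix $k/2\le j\le k$ and a budget with
$$\frac14\le\frac{\kappa_{\ell j}-\kappa}{m\sigma k}\le\frac12 .$$
As $\ell$ and $j$ vary, these budgets have total length at least $1/1600$. Lemma A.2(i) gives $G_z(\kappa)\ge g_{\ell j}-m/16$.

Suppose the integrand in (2) is below $m\sigma k/8=m/800$. Then $\hat S_\kappa$ has gain at least $g_{\ell j}-m/8$ and cost at most $\kappa_{\ell j}-m\sigma k/8$. Lemma A.2(ii) implies
$$X_\ell(\hat S_\kappa)\le-k/8+14rL\le-k/10.\tag{A.5}$$

Write $X_\ell(\hat S_\kappa)=\sum_ic_iz_i$, where the sum is over the $k$ pairs of the block and each $c_i\in\{-1,0,1\}$ is determined by the estimator. Let $\Sigma_i$ be the sum of the signs observed in pair $i$. Given the data, the $z_i$ are independent with means $\tanh(\Sigma_i\operatorname{artanh}\sigma)$. These means have absolute value at most $2\sigma|\Sigma_i|$, and $\sigma^2E\Sigma_i^2\le x+x^2$. Therefore
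$$E|X_\ell(\hat S_\kappa)|\le2k\sqrt{x+x^2}+\sqrt k\le k/20.$$
So (A.5) has probability at most $1/2$, and the integrand in (2) has Bayes expectation at least $m/1600$. Integrating over the chosen budgets proves the result. □

*Proof of Theorem 4.* The space of discrete laws is complete, and finitely supported laws are dense in it. By Lemma A.1, $\mu\mapsto G_\mu$ is Lipschitz from total variation to $L^1$. It follows that $\mu\mapsto Pr_{P_\mu}(\|\hat G_n-G_\mu\|_1>t)$ is lower semicontinuous. Thus, for each integer $j\ge1$, the set
$$\mathcal A_j=\big\{\mu:Pr_{P_\mu}(\|\hat G_n-G_\mu\|_1>ja_n)\le1/4\text{ for all }n\ge j\big\}$$
is closed. Every $\mu$ at which the error is $O_{P_\mu}(a_n)$ lies in some $\mathcal A_j$. It suffices to show that $\mathcal A_j$ has empty interior.

Suppose it contains an open ball, and choose a finitely supported $\nu$ in that ball. Take $\eta>0$ so small that every atom of $(1-\eta)\nu$ exceeds $\eta$, and that $(1-\eta)\nu+\eta\mu'$ lies in the ball for every discrete $\mu'$. Use the construction of Theorem 2 with $\alpha=0$, avoiding the support of $\nu$. No atom of $\nu$ is affordable at a budget of at most $\eta$, so
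$$G_{(1-\eta)\nu+\eta\mu_z}(\eta\kappa)=\eta G_z(\kappa),\qquad0\le\kappa\le1.$$
From $n$ draws of $P_{\mu_z}$ we can simulate $n$ draws from the mixture. Applied to these, $\kappa\mapsto\eta^{-1}\hat G_n(\eta\kappa)$ estimates $G_z$ with error at most $j\eta^{-2}a_n$, with probability at least $3/4$, for every admissible $z$. For large $n$ this contradicts the proof of Theorem 2. Density of the complement follows from Baire's theorem. □

### Proofs for Section 5

Write $p_v=\mu_0(\{v\})$ and $b=b_n$. We regard vectors of masses as measures.

**Lemma A.4.** *With probability at least $1-1/n$, we have $p_v\le2n^{-1/2}$ on $\mathcal V_0$, and $|p_v-\tilde p_v|\le s_m$ on each $\mathcal V_m$, $m\in\mathbb D_n$.*

*Proof.* Cutting at quantiles divides $[0,1]$ into $O(n)$ pieces, each a singleton or an interval of mass at most $1/n$. Apply Bernstein's inequality to each piece and take a union bound. With probability at least $1-1/n$,
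$$|p_v-\tilde p_v|\lesssim\sqrt{p_v\log n/n}+\log n/n\quad\text{for all }v.$$
Both claims follow, since $\tilde p_v<n^{-1/2}$ on $\mathcal V_0$ and $m\ge n^{-1/2}$. □

We condition on the first part of the sample and assume this event. Its complement contributes $O(1/n)$ to each risk. Since $s_m/m\le n^{-1/4}\log n\le1/(4J)$, all $p_v$ and $q_v$ on $\mathcal V_m$ lie in $[m/4,2m]$. Within a bin, they lie in an interval of length $m/J$.

The next lemma is the classical comparison with the greedy solution.

**Lemma A.5.** *Let $\nu$ be a finite measure with no atom larger than $a$. For every Borel set $S$ there is a threshold set $T=T_{\tau,s}$ with $\nu(T)\le\nu(S)$ and*
$$\nu[b;S]+\nu[|b-\tau|;S\triangle T]\le\nu[b;T]+a.\tag{A.6}$$
*If $\nu$ is carried by $\mathcal V_m$ and has all its masses there in $[m/4,2m]$, then some nearly sorted set has no greater cost and no smaller gain than $S$.*

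*Proof.* Let $\kappa=\nu(S)$ and $\tau=\inf\{t\ge0:\nu(b>t)\le\kappa\}$. If $\tau=0$, take $T=\{b>0\}$. Otherwise $\nu(b>\tau)\le\kappa\le\nu(b\ge\tau)$. The map $s\mapsto\nu(T_{\tau,s})$ is nonincreasing and right-continuous, with jumps of at most $a$. We can therefore choose $T$ with $\kappa-a\le\nu(T)\le\kappa$. In both cases (A.6) follows from
$$\nu[b;T]-\nu[b;S]=\nu[|b-\tau|;S\triangle T]+\tau\{\nu(T)-\nu(S)\}.$$
For the last claim, note that $\tau\in\{0\}\cup b(\mathcal V_m)$. If $T$ has at least the gain of $S$, use $T\cap\mathcal V_m$. Otherwise (A.6), with $a=2m$, shows that $S\cap\mathcal V_m$ satisfies (3). □

Let $\epsilon>0$ be a target accuracy, to be chosen in each proof. Define
$$\delta=\int|b-b_0|\,d\mu_0,\qquad K=1+\frac\delta\epsilon,\qquad k_m=m^{-1/(1+\alpha)},\qquad\theta=\frac{1-\alpha}{2+2\alpha}.$$
Then $k_m\sqrt m=m^{-\theta}$ and $\gamma(1+\theta)=1/2$.

**Lemma A.6.** *Assume C1). Let $m>\epsilon$ and $k=k_m$. For every $\tau$, any $R\subset\mathcal V_m$ with $\sum_R|b(v)-\tau|\le8$ has $|R|\lesssim Kk$. Moreover,*
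$$\sum_{v\in\mathcal V_m}e^{-k|b(v)-\tau|}\lesssim Kk,\qquad\text{and, if }\alpha<1,\qquad\sum_{v\in\mathcal V_m}\frac1{k^{-1}+|b(v)-\tau|}\lesssim Kk^2.$$

*Proof.* If $|b(v)-\tau|\le t$, then either $|b_0(v)-\tau|\le2t$ or $|b(v)-b_0(v)|>t$. For $t\ge1/k$, C1) and Markov's inequality give
$$\#\{v\in\mathcal V_m:|b(v)-\tau|\le t\}\le1+\frac4m\Big\{M(4t)^\alpha+\frac\delta t\Big\}\lesssim Kk(kt)^\alpha .$$
At most $8k$ points of $R$ have $|b(v)-\tau|>1/k$, which proves the first claim. Summing over shells with radii $2^j/k$ bounds the two sums by constant multiples of $Kk\sum_{j\ge0}2^{j\alpha}e^{-2^{j-1}}$ and $Kk^2\sum_{j\ge0}2^{-j(1-\alpha)}$. □

*Proof of Theorem 5.* Take $\epsilon=(n\log n)^{-\gamma}$. The event $N>n/3$ has exponentially small probability. On it, and when the event of Lemma A.4 fails, (4) holds with $\rho_n=1$. For the analysis we may therefore extend the second part to an infinite sample, so that the $N_v$ are independent $\mathrm{Poisson}(\lambda p_v)$ variables.

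For finite measures $\nu,\nu'$, let $\rho(\nu,\nu')$ be the infimum of the $t>0$ with the following property. For every $S$ there is an $S'$ with
$$\nu'(S')\le\nu(S)+t,\qquad\nu'[b;S']\ge\nu[b;S]-t,$$
and the same holds with $\nu$ and $\nu'$ exchanged.

Let $\rho^{(m)}$ be this quantity for the restrictions of $\mu_0$ and $\hat\mu$ to $\mathcal V_m$. Taking unions of sets gives
$$\rho(\mu_0,\hat\mu)\le\rho^{(0)}+\sum_{m\in\mathbb D_n}\rho^{(m)}.$$
Also, (4) holds with $\rho_n=\rho(\mu_0,\hat\mu)+\delta+1/n$. The truncation of $\hat G$ does no harm here because $G_0\le1$.

**Step 1: The fitted discrepancies are small.** The variable $(1+\mathrm iu/\lambda)^{N_v}$ has mean $e^{\mathrm iup_v}$. For $v\in\mathcal V_m$ and $0<u\le1/h_m$, its variance is
$$e^{u^2p_v/\lambda}-1\le n^{2\beta}u^2p_v/\lambda .$$
The sums over $B\cap T$ in $D_B(p)$ are partial sums, in a fixed order, of independent centered variables. Doob's $L^2$ inequality and $\sum_vp_v\le1$ give
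$$ED_B(p)\le2\lambda^{-1/2}\Big(1+n^\beta\int_{1/n}^{1/h_m}\frac{du}u\Big)\lesssim n^{\beta-1/2}\log n.$$
There are $O(J\log n)$ bins. Using (A.2), we obtain
$$D\triangleq n^{-1/2}+\big\|(\mu_n-\mu_0)|_{\mathcal V_0}\big\|_{\mathcal T}+\sum_BD_B(p),\qquad ED\lesssim n^{2\beta-1/2}\log^2n.\tag{A.7}$$

The vector $p$ is feasible in the minimization, so $D_B(q)\le D_B(p)$. Call $I$ a *segment* if $I=B\cap(T\setminus T')$ for a bin $B$ and threshold sets $T'\subset T$. By the triangle inequality and (A.1),
$$|(p-q)(I)|+|(p-q)[b;I]|\lesssim D\tag{A.8}$$
whenever $I$ is a segment or is of the form $\mathcal V_m\cap T$.

**Step 2: Two simple bounds.** By Lemma A.5, replacing a set by a threshold set loses at most the largest atom in gain. Together with (A.1) and (A.8), this gives
$$\rho^{(0)}\lesssim D,\qquad\rho^{(m)}\lesssim m+D.\tag{A.9}$$
For $m>\epsilon$ we may instead replace it, without loss, by a nearly sorted set, and use that set under both measures. Since $|p_v-q_v|\le2s_m$, Lemma A.6 gives
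$$\rho^{(m)}\lesssim Kk_ms_m+D.\tag{A.10}$$
These bounds are too weak when $m$ is slightly larger than $\epsilon$. Steps 3 and 4 handle that range.

**Step 3: Sums of the largest and smallest masses.** Fix a segment $I\subset\mathcal V_m$ and write $h=h_m$. Let $\xi$ have density proportional to $\{\sin(x/4)/x\}^4$. This variable is symmetric and has finite variance, and its characteristic function $\phi$ vanishes outside $[-1,1]$. We have
$$E|x+h\xi|=\frac2\pi\int_0^\infty\{1-\phi(hu)\cos(ux)\}\frac{du}{u^2}.$$
For $|t|\le2$, apply this at $x=p_v-t$ and $x=q_v-t$, subtract, and sum over $v\in I$.

- Frequencies above $1/h$ cancel.
- Frequencies in $[1/n,1/h]$ contribute $O(D_B(p)+D_B(q))=O(D)$.
- Frequencies below $1/n$ contribute $O(|I|/n)=O(n^{-1/2})$, because each difference of cosines is $O(u^2)$.

Using $x_+=(x+|x|)/2$ and (A.8), we conclude that
$$\sup_{|t|\le2}\Big|\sum_{v\in I}\big\{E_\xi(p_v+h\xi-t)_+-E_\xi(q_v+h\xi-t)_+\big\}\Big|\lesssim D.\tag{A.11}$$
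The same bound holds for negative parts.

Let $H_j^+(p)$ and $H_j^-(p)$ be the sums of the $j$ largest and the $j$ smallest $p_v$ in $I$. For $j\ge1$, let $t_0$ be the $j$th largest $p_v$, let $a=h\sqrt{|I|/j}$, and let $t=t_0+a$. Since $a\le h\sqrt{2/m}=o(1)$, we have $|t|\le2$. Jensen's inequality and (A.11) give
$$\begin{aligned}H_j^+(q)&\le jt+\sum_{v\in I}E_\xi(q_v+h\xi-t)_+\\&\le jt_0+\sum_{v\in I}(p_v-t_0)_++ja+|I|\,E(h\xi-a)_++O(D)\\&\le H_j^+(p)+O\big(h\sqrt{j|I|}+D\big).\end{aligned}$$
The last line uses $(y-a)_+\le y^2/(4a)$.

The same argument applies with $p$ and $q$ exchanged, and to the negated masses. Furthermore, $H_j^\pm(p)=p(I)-H_{|I|-j}^\mp(p)$. Hence, for $0\le j\le|I|$,
$$|H_j^\pm(p)-H_j^\pm(q)|\lesssim h\sqrt{|I|\min(j,|I|-j)}+D.\tag{A.12}$$

**Step 4: Transferring a nearly sorted set.** We show that, for $m>\epsilon$,
$$\rho^{(m)}\lesssim K(k_mh_m+m/J)+DJ^2\log n.\tag{A.13}$$
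By Lemma A.5, it suffices to start from a nearly sorted $S$ and construct an $S'$ whose cost and gain under $q$ match those of $S$ under $p$ to this accuracy. The construction will be symmetric in $p$ and $q$.

Let $T,\tau,R$ be as in (3), and put $k=k_m$ and $w_v=k^{-1}+|b(v)-\tau|$. Place two points of $\mathcal V_m$ in the same *cell* if they have the same bin, the same membership in $T$, and the same value of
$$\lfloor\log(kw_v)/\log(1+1/J)\rfloor.$$
There are $O(J^2\log n)$ cells, and each is a segment.

For a cell $I$, let $w_I=\min_Iw_v$, let $b_I$ be the value of $b$ at one of its points, and let $j_I=|S\cap I|$. Then $|b-b_I|\le w_I/J$ on $I$. Because $T\cap I$ is either empty or all of $I$, the number $|R\cap I|$ is either $j_I$ or $|I|-j_I$. Lemma A.6 gives
$$\sum_I|R\cap I|\,w_I\le8+\frac{|R|}k\lesssim K,\qquad\sum_I\frac{|I|}{w_I}\lesssim Kk^2.\tag{A.14}$$

In cell $I$, the mass $p(S\cap I)$ lies in $[H_{j_I}^-(p),H_{j_I}^+(p)]$. Let $y_I$ be the nearest point to it in $[H_{j_I}^-(q),H_{j_I}^+(q)]$. By (A.12), (A.14), and the Cauchy–Schwarz inequality,
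$$\sum_I|y_I-p(S\cap I)|\lesssim Kkh_m+DJ^2\log n.\tag{A.15}$$

We can pass from the $j_I$ lightest points of $I$ under $q$ to the $j_I$ heaviest by exchanging one point at a time. Each exchange changes the mass by at most $m/J$. So there are subsets $S_I^-,S_I^+\subset I$, both of size $j_I$, with
$$q(S_I^-)\le y_I\le q(S_I^+)\le q(S_I^-)+m/J.$$

To keep the rounding errors from accumulating over cells, we use the argument behind the Shapley–Folkman lemma (Starr, 1969). Consider the vectors $(x_I)$, with entries in $[0,1]$, that satisfy the two linear equations
$$\sum_I\{(1-x_I)q(S_I^-)+x_Iq(S_I^+)-y_I\}\,(1,b_I)=(0,0).$$
They form a nonempty polytope, and a vertex has at most two fractional entries. Round those entries, and let $S_I'$ be $S_I^-$ or $S_I^+$ according as $x_I$ is $0$ or $1$. Then
$$\Big|\sum_I\{q(S_I')-y_I\}\Big|\le\frac{2m}J,\qquad\Big|\sum_Ib_I\{q(S_I')-y_I\}\Big|\le\frac{2m}J .$$
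Put $S'=\bigcup_IS_I'$. Together with (A.15), these bounds control the difference in cost. They also control the difference in gain if $b$ is replaced by $b_I$ on each cell.

It remains to bound the effect of that replacement. Each of $S_I'$ and $S\cap I$ differs from $T\cap I$ in exactly $|R\cap I|$ points. Comparing both with $T\cap I$ and using (A.8) gives
$$\big|q[b-b_I;S_I']-p[b-b_I;S\cap I]\big|\le\frac{4m}J|R\cap I|\,w_I+O(D).$$
By (A.14), the sum over cells is $O(Km/J+DJ^2\log n)$. This proves (A.13).

**Step 5: Summing over scales.** Our choice of $\epsilon$ gives
$$k_mh_m\asymp\epsilon(\epsilon/m)^\theta,\qquad k_ms_m=\epsilon(\epsilon/m)^\theta\log^{3/2}n .$$
Use (A.9) for $m\le\epsilon$, (A.13) for $\epsilon<m\le J\epsilon$, and (A.10) for $m>J\epsilon$. Since $\theta>0$, summing the geometric series yields
$$\rho(\mu_0,\hat\mu)\lesssim K\epsilon\,(1+J^{-\theta}\log^{3/2}n)+DJ^2\log^2n\lesssim\epsilon+\delta+DJ^2\log^2n .$$
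By (A.7), the last term has expectation $O(n^{4\beta-1/2}\log^4n)$. This is $o(\epsilon)$, because
$$4\beta\le\frac{1-\alpha}8<\frac{1-\alpha}{6+2\alpha}=\frac12-\gamma.$$
Averaging over the first part of the sample proves the bound on $E\rho_n$. Lemma A.1 gives the bound on the $L^1$ risk. □

*Proof of Theorem 6.*

**Step 1: Feasibility.** There are at most $n^2$ candidates, and they are independent of the third part of the sample. By Hoeffding's inequality, with probability at least $1-4n^{2-25/6}\ge1-1/n$,
$$|(\mu_n'-\mu_0)[f;S]|\le t_n\quad\text{for all candidates }S\text{ and }f\in\{1,b\}.\tag{A.16}$$
On this event $\mu_0(\hat S_\kappa)\le\kappa$ for all $\kappa$. This step uses neither C1) nor Lemma A.4.

**Step 2: A uniform deviation bound.** Let $\epsilon=n^{-\gamma}$ if $\alpha<1$, and $\epsilon=n^{-1/2}\log n$ if $\alpha=1$. Choose $m_0\in\mathbb D_n\cap[\epsilon,2\epsilon)$, and set
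$$\Delta=\sup_{S\in\mathcal S_{m_0}}\max_{f\in\{1,b\}}|(\mu_n-\mu_0)[f;S]|.$$
Fix $m>m_0$ and $k=k_m$. For each $\tau$, the number of sets $R\subset\mathcal V_m$ with $\sum_R|b(v)-\tau|\le8$ is at most
$$e^{8k}\prod_{v\in\mathcal V_m}\big(1+e^{-k|b(v)-\tau|}\big)=e^{O(Kk)},$$
by Lemma A.6. The same bound holds after a union over the at most $2+2/m$ permitted values of $\tau$. Each such set has mass $O(Kkm)$. Bernstein's inequality and a union bound therefore give
$$E\max_{R,f}|(\mu_n-\mu_0)[f;R]|\lesssim\sqrt{\frac{Kkm\cdot Kk}n}+\frac{Kk}n\lesssim Km^{-\theta}n^{-1/2}.$$
The indicator of a nearly sorted set equals $1_{T\cap\mathcal V_m}+1_{R\setminus T}-1_{R\cap T}$, and both $R\setminus T$ and $R\cap T$ belong to the family just counted. Applying (A.2) to the threshold parts gives
$$E\Delta\lesssim n^{-1/2}\log n+Kn^{-1/2}\sum_{m\in\mathbb D_n,\ m>m_0}m^{-\theta}\lesssim K\epsilon=\epsilon+\delta.$$

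**Step 3: Regret.** Assume (A.16), and let $w=2\Delta+2t_n$. Take $\kappa\ge w$ and any $S$ with $\mu_0(S)\le\kappa-w$. Apply Lemma A.5 once on $\mathcal V_0\cup\bigcup_{m\le m_0}\mathcal V_m$, where atoms are at most $2m_0$, and once on each remaining $\mathcal V_m$. This gives $S'\in\mathcal S_{m_0}$ with
$$\mu_0(S')\le\mu_0(S),\qquad\mu_0[b;S']\ge\mu_0[b;S]-2m_0.$$
Let $S''$ be the candidate for $m_0$ at the empirical budget $\mu_n(S')$. Then
$$\mu_0(S'')\le\mu_0(S')+2\Delta\le\kappa-2t_n,\qquad\mu_0[b;S'']\ge\mu_0[b;S']-2\Delta.$$
By (A.16), $S''$ is eligible in the final selection, and $\mu_0[b;\hat S_\kappa]\ge\mu_0[b;S'']-2t_n$. Replacing $b$ by $b_0$ and taking the supremum over $S$ gives
$$\mu_0[b_0;\hat S_\kappa]\ge G_0(\kappa-w)-w-2m_0-2\delta .$$
Budgets below $w$ contribute at most $2w$ to (2). Over the remaining budgets, $G_0(\kappa)-G_0(\kappa-w)$ has integral at most $w$. Hence $\mathcal R_{P_0}(\hat S)\le4w+2m_0+2\delta$. Since $t_n+m_0\lesssim\epsilon$, taking expectations and using Step 2 completes the proof. □
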